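# Which Noisy Classifiers Can Be Protected by Coding at Full Rate? An Additivity Criterion and a 1/2 Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A classifier that errs with probability ε is to label k patterns reliably in n calls. Each feature is encoded separately, as in Elias's model of noisy computation, and the encoders and decoder are otherwise arbitrary. Without noise the best rate k/n is 1. We prove that the best rate tends to 1 as ε → 0 if and only if the classifier is additive, that is, its label is a renaming of a sum of feature scores in an abelian group. For every other classifier, detecting even one error costs a fixed fraction of the rate, so the capacity jumps at zero noise. With two labels only parities escape the jump, even if errors are averaged over the inputs. For almost all large binary classifiers with two features the capacity falls to at most 1/2 + o(1). This follows from a spectral bound that inner products over large fields attain asymptotically.**

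*Impact Statement:* **Treating a classifier as a channel suggests that rare errors can be removed at small cost. This paper identifies exactly the classifiers for which that is true. The deciding property is algebraic, and Rademacher complexity does not detect it.**

## I. INTRODUCTION

Zhou [1] proposes to regard a trained classifier as a noisy channel and to drive its error to zero by coding. That paper adopts Shannon's condition R < C [2] as the criterion for success and relates the rate to Rademacher complexity. The proposal is attractive because the cost of channel coding vanishes with the noise. A classifier that is seldom wrong should need only a few extra calls.

A classifier, however, computes. Redundancy must be added to its inputs before the labels are known, and it must survive the computation. In this article we determine, for every classifier on finite alphabets, whether this can be done at vanishing cost.

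## II. BACKGROUND

Elias [3] introduced the model of separately encoded operands passing through a noisy gate. Peterson and Rabin [4], Winograd [5] and Ahlswede [6] proved strong negative results for AND, including the need for duplication and zero capacity. Those results assume that noiseless decoding is one-to-one, or that the code preserves the operation. Without such an assumption the capacity is positive, since the operands can be sent through the gate in turn. Pradhan and Reddy [7] and Spielman [8] used polynomial codes to get around it. Simon [9] proved coding theorems for jointly encoded operands.

Körner and Marton [10] and Nazer and Gastpar [11] showed that linear codes suit sums, and Krithivasan and Pradhan [12] embedded other functions in abelian groups. The sufficiency half of our criterion is a routine use of these ideas.

The necessity half is our main contribution. Cut-set bounds cannot give it, because they are continuous in the noise. The converses of Han and Kobayashi [13] concern separate noiseless links. Those of Karamchandani, Niesen and Diggavi [14] concern a noiseless channel mismatched to the target function. The tight converses for products in coded computing [15], [16] assume linear encoders. We know of no earlier converse that excludes rate 1 − o(1) at small noise for unrestricted codes, even for AND.

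Several ideas in the proofs come from elsewhere. Conditioning on an exponentially rare event and applying the chain rule follows Raz [17]. Measuring a few sites to approximate another by product states follows Brandão and Harrow [18]. Abelian embeddings are the obstruction in the inverse theorems of Bhangale, Khot, Liu and Minzer, surveyed in [19], although we do not use those theorems. Our 1/2 bound uses the spectral estimate of Chor and Goldreich [20] and the blockwise density of Göös et al. [21].

**Section III** sets out the model. **Section IV** proves three theorems. **Section V** gives examples and open questions, and **Section VI** concludes.

## III. METHODOLOGY

Suppose that r instruments each record one feature of k patients, and that a classifier combines the features into diagnoses. An (n,k) code works as follows.

1) The classifier is a surjection $f:X=X_1\times\dots\times X_r\to L$ of finite sets, with $q=|X|$ and $p=|L|\ge2$. We assume that any two values of a feature give different labels for some setting of the other features. Values that do not can be merged.

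2) Instrument $l$ applies an arbitrary map $\varphi_l:X_l^k\to X_l^n$ to its own readings. (An encoder that saw all the features could compute the labels itself.)

3) The classifier is called on the $n$ encoded patterns. Its noiseless *output word* is $z\in L^n$.

4) Independently, each call returns a uniformly random wrong label with probability $\varepsilon\le1/2$. Equivalently, with some probability at least $\varepsilon$ it returns a uniform label that ignores its input.

5) An arbitrary decoder estimates the true labels $s\in L^k$ of the original batch.

The capacity $C_f(\varepsilon)$ is the supremum of the limiting rates $k/n$ at which the error probability tends to zero uniformly over batches. The capacity $\bar C_f(\varepsilon)\ge C_f(\varepsilon)$ requires this only for a uniformly random batch.

A code has *distance* $t$ if batches with different $s$ always have output words that differ in at least $t$ places. By step 1, distance 1 forces every $\varphi_l$ to be injective. Hence $k\le n$ and $C_f(0)=1$.

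If two output words differ in at most one place, their noisy versions have total variation distance at most $1-\varepsilon$. Therefore

$$\text{worst-case error below }\varepsilon/2\ \Longrightarrow\ \text{distance }2. \tag{1}$$

Call $f$ **additive** if there are an abelian group $G$ and maps $\alpha_l:X_l\to G$ such that

$$f(x)=f(x')\iff \sum_l\alpha_l(x_l)=\sum_l\alpha_l(x'_l). \tag{2}$$

## IV. THEORY AND ANALYSIS

Logarithms are natural, $D$ is relative entropy, and $Z_{-j}$ is the word $Z$ without its $j$th symbol. Constants may depend on $f$. We use three standard facts.

First, the best guess of a variable errs with probability at most its conditional entropy, since $1-\max_a\mu(a)\le H(\mu)$.

Second, the chain rule gives

$$\sum_jH(Z_j\mid Z_{-j},S)\le H(Z\mid S). \tag{3}$$

Third, let $\nu$ be a fixed law of full support. Let $\mu$ be a law on words of length $m\le n$, with marginals $\mu_j$, and put $D=D(\mu\|\nu^{\otimes m})$. Then

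$$\sum_j\|\mu_j-\nu\|_1\le\sqrt{2nD},\qquad H(\mu)=mH(\nu)+o(n)\ \text{ if }D=o(n). \tag{4}$$

The first part follows from $\sum_jD(\mu_j\|\nu)\le D$ and Pinsker's inequality. The second then follows from $H(\mu)=-D-\sum_{j,a}\mu_j(a)\ln\nu(a)$.

### A. The additivity criterion

**Theorem 1:** *$C_f(\varepsilon)\to1$ as $\varepsilon\downarrow0$ if and only if $f$ is additive. More precisely:*

*A) If $f$ is additive, then distance 2 is achievable with $n=k+O(1)$, and $C_f(\varepsilon)\ge1-O(\varepsilon\ln(1/\varepsilon))$.*

*B) Otherwise there is $c>0$ such that every code of distance 2 has $k\le(1-c)n$. Hence $C_f(\varepsilon)\le1-c$ for every $\varepsilon>0$.*

**Proof of A).** We may take $G$ finitely generated. Passing to $G/NG$ for a suitable integer $N$ makes it finite and preserves (2).

Let $2\le t\le k$. A random row of zeros and ones annihilates a given nonzero $g\in G^k$ with probability at most $1/2$. So some 0/1 matrix $\Gamma$ with $O(t\ln(2k/t))$ rows annihilates no nonzero $g$ of weight below $t$. For $t=2$, one row of ones suffices.

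Use the first $k$ calls on the uncoded patterns. Each instrument then sends $\Gamma\alpha_l(x_l)$, where $\alpha_l$ acts coordinatewise on its readings, using a binary code of distance $t$. It can send one bit per call while the other features are held at a setting that distinguishes two of its values. A feature with only one value sends nothing. Thus $n=k+O(t\ln(2k/t))$, and $n=k+O(1)$ for $t=2$.

Take two batches with different labels. If one of the transmitted messages differs, the output words differ in at least $t$ places. Otherwise $\Gamma$ annihilates the nonzero difference of the two vectors $\sum_l\alpha_l(x_l)$, so the first $k$ outputs differ in at least $t$ places.

Now take $t=\lceil5\varepsilon k\rceil$ with $\varepsilon$ small. Then $n\le2k$, and fewer than $t/2$ errors occur with probability tending to 1. □

For B) we need a consequence of non-additivity. Let $P$ be the orthogonal projection on $\mathbb C^X=\bigotimes_l\mathbb C^{X_l}$ that averages a function over each label class. A *state* is a positive semidefinite matrix of trace 1. A *product state* has the form $\rho_1\otimes\dots\otimes\rho_r$, with one state for each feature.

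**Lemma:** *If $f$ is not additive, there are $a,a'\in X$ with $f(a)\ne f(a')$ such that $\zeta=1_a-1_{a'}$ has the following property. Every product state $\rho$ with positive diagonal and $\operatorname{tr}P\rho=1$ satisfies $\langle\zeta,\rho\zeta\rangle=0$.*

**Proof.** Call $\chi(x)=\prod_l\chi_l(x_l)$ *admissible* if it vanishes nowhere and is constant on label classes. Suppose every pair with different labels were separated by an admissible function. Then finitely many $\chi^1,\dots,\chi^N$ would separate all such pairs, and $\alpha_l=(\chi^1_l,\dots,\chi^N_l)$ would satisfy (2) in $(\mathbb C^\times)^N$. So some $a,a'$ with different labels have $\chi(a)=\chi(a')$ for every admissible $\chi$.

Since $\operatorname{tr}P\rho=1$, the range of $\rho$ lies in the range of $P$. Since the diagonal is positive, the range of $\rho_l$ lies in no coordinate hyperplane, so it is spanned by nowhere-vanishing vectors. The range of $\rho$ is therefore spanned by admissible functions, and all of these are orthogonal to $\zeta$. □

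**Proof of B).** Suppose that there are codes of distance 2 with $k/n\to1$. Placing copies side by side, we may assume $n\to\infty$. Put

$$\Delta=(n-k)\ln q=o(n),\qquad \eta=\sqrt{(\Delta+1)/n}\to0.$$

We build a vector from the code and evaluate one of its statistics in two incompatible ways.

*Step 1: averaging over a few sites.* The set $\Omega=\prod_l\varphi_l(X_l^k)\subset X^n$ has $q^k$ elements. Let $\psi=q^{-k/2}1_\Omega$. This is a unit vector and a tensor product over the features.

For a set of sites $T\subset[n]$, let $P_T$ apply $P$ at each site of $T$, and put $w(T)=\|P_T\psi\|^2$. The constant unit vector lies in the range of $P_T$, so $w(T)\ge q^{k-n}=e^{-\Delta}$.

Start from $T=\emptyset$, and add a site $j$ whenever $w(T\cup\{j\})<e^{-\eta}w(T)$. The process stops with $|T|\le\Delta/\eta\le\eta n$. Define the nonnegative unit vector $\theta$ and the one-site states $\sigma_j$ by

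$$\theta=\frac{P_T\psi}{\sqrt{w(T)}},\qquad \sigma_j(x,x')=\sum_{v\in X^{n-1}}\theta(x,v)\,\theta(x',v),$$

where $x$ and $x'$ occupy site $j$. The stopping rule says that

$$\operatorname{tr}P\sigma_j\ge e^{-\eta}\qquad(j\notin T). \tag{5}$$

*Step 2: what the distance implies.* Let $U\in X^n$ have law $\theta^2$, and let $Z$ be its word of labels. Averaging does not increase the largest entry of a vector, so

$$\Pr(U=u)\le e^{2\Delta}q^{-n}. \tag{6}$$

Restriction to the patterns with a given label word commutes with $P_T$. Hence $\Pr(Z=z)\le e^\Delta\pi(z)$, where $\pi$ is the law of the output word of a uniform batch. In particular $Z$ is always an output word of the code. Let $S\in L^k$ be the label vector to which it decodes.

Let $\nu$ be the law of the label of a uniform pattern. The law of $Z$ is at most $e^{2\Delta}\nu^{\otimes n}$, and the law of $S$ is at most $e^\Delta\nu^{\otimes k}$. By (4),

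$$H(Z\mid S)=H(Z)-H(S)=o(n).$$

Distance 2 makes $S$ a function of each $Z_{-j}$. So by (3), the numbers $h_j=H(Z_j\mid Z_{-j})$ have sum $o(n)$.

Take $a,a'$ from the Lemma. For each $v$, the best guess of $Z_j$ from $Z_{-j}$ is wrong on at least one of $(a,v)$ and $(a',v)$. Splitting the sum over $v$ accordingly and applying Cauchy–Schwarz gives $\sigma_j(a,a')\le2\sqrt{h_j}$. By (4) and (6), each diagonal entry of $\sigma_j$ is $1/q+o(1)$ on average over $j$. Therefore

$$\mathbb E_{j\notin T}\,\langle\zeta,\sigma_j\zeta\rangle\longrightarrow 2/q. \tag{7}$$

*Step 3: what separate encoding implies.* For each feature, fix finitely many positive semidefinite matrices that sum to the identity and span the Hermitian matrices. (Scale down any positive semidefinite spanning set and adjoin the remainder.) Their tensor products $M_y$, $y\in\mathcal Y$, have the same properties on $\mathbb C^X$. Thus $\sum_y|\operatorname{tr}M_yB|$ is a norm on Hermitian matrices $B$.

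Let $m=\lceil\eta n\rceil$, and choose distinct sites $j_1,\dots,j_m\notin T$ uniformly at random. Write $B^{(j)}$ for $B$ acting at site $j$. Draw $Y\in\mathcal Y^m$ from the law

$$\mu_\theta(y)=\big\langle\theta,\,M_{y_1}^{(j_1)}\cdots M_{y_m}^{(j_m)}\theta\big\rangle .$$

Define $\mu_\psi$ in the same way. A positive semidefinite $M$ acting outside $T$ commutes with $P_T$, so $P_TMP_T\preceq M$. Hence $\mu_\theta\le e^\Delta\mu_\psi$ and $D(\mu_\theta\|\mu_\psi)\le\Delta$.

Choose $i\in[m]$ uniformly and put $E=\prod_{h<i}M_{Y_h}^{(j_h)}$. Define random states $\sigma,\rho$ on $\mathbb C^X$ by

$$\operatorname{tr}B\sigma=\frac{\langle\theta,EB^{(j_i)}\theta\rangle}{\langle\theta,E\theta\rangle},\qquad \operatorname{tr}B\rho=\frac{\langle\psi,EB^{(j_i)}\psi\rangle}{\langle\psi,E\psi\rangle}.$$

Both denominators are almost surely positive. These states have four properties.

(a) $\rho$ is a product state, because $\psi$ and $E$ are both tensor products over the features.

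(b) $\mathbb E\|\sigma-\rho\|\to0$. Indeed, $\operatorname{tr}M_y\sigma$ and $\operatorname{tr}M_y\rho$ are the conditional laws of $Y_i$ given $Y_{<i}$ under $\mu_\theta$ and $\mu_\psi$. By the chain rule their expected relative entropy is at most $\Delta/m\le\eta$. Pinsker's inequality and the norm above give the claim.

(c) Averaging $\sigma$ over $Y_{<i}$ gives $\sigma_{j_i}$, because the $M_y$ sum to the identity. By (5), $\operatorname{tr}P\sigma\to1$ in probability.

(d) The diagonal of $\sigma$ tends in probability to the uniform law. To see this, fix $i$ and $j_1,\dots,j_{i-1}$, and let $N$ be the set of remaining sites outside $T$. Let $\Pi_{u_N}$ be the coordinate projection onto the words that equal $u_N$ on $N$. Then $\langle\theta,E\,\Pi_{u_N}\theta\rangle$ defines a joint law of $(Y_{<i},U_N)$ in which $U_N$ has the same marginal as in Step 2. By (6),

$$H(U_N\mid Y_{<i})\ge|N|\ln q-2\Delta-m\ln|\mathcal Y|=|N|\ln q-o(n).$$

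The site $j_i$ is uniform in $N$, and the diagonal of $\sigma$ is the conditional law of $U_{j_i}$ given $Y_{<i}$. By subadditivity its expected entropy is $\ln q-o(1)$, which proves (d).

So $\rho$ lies in the compact set of product states, $\operatorname{tr}P\rho\to1$, and the diagonal of $\rho$ becomes uniform, both in probability. The Lemma and compactness give $\mathbb E\langle\zeta,\rho\zeta\rangle\to0$. By (b) and (c),

$$\mathbb E_{j\notin T}\,\langle\zeta,\sigma_j\zeta\rangle=\mathbb E\langle\zeta,\sigma\zeta\rangle\longrightarrow0 .$$

This contradicts (7). The bound on $C_f$ follows from (1). □

The proof uses only distance 2. The same gap therefore holds for erasures, and for any memoryless noise under which every two labels can produce a common output.

### B. Average error

Call $f$ *cancellative* if changing exactly one feature always changes the label. Additive classifiers are cancellative. With two labels, a cancellative classifier has at most two values per feature and is a parity. The next theorem thus extends the criterion to average error for all binary classifiers.

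**Theorem 2:** *If $f$ is not cancellative, there is $c>0$ such that $\bar C_f(\varepsilon)\le1-c$ for every $\varepsilon>0$.*

**Proof.** Otherwise there are noise levels $\varepsilon_n>0$ and codes with $n\to\infty$, $\liminf k/n\ge1$ and average error $o(\varepsilon_n)$. Adding unused calls, we may assume $k\le n$ and $k/n\to1$.

Let the batch be uniform, with labels $S$ and output word $Z$. Call $j$ ignores its input with probability at least $\varepsilon_n$. So $S$ can be guessed from $Z_{-j}$ with error $o(1)$, uniformly in $j$.

The readings $x_l$ of instrument $l$ are independent of all other readings. So for each pattern $i$ and each setting $v$ of its other features, $f(x_{l,i},v)$ can be guessed from $\varphi_l(x_l)$ alone with error $o(1)$. These labels determine $x_{l,i}$. By Fano's inequality, the encoded word has relative entropy $\Delta=o(n)$ from the uniform law on $X^n$.

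By (4) and Fano's inequality, $H(Z\mid S)=o(n)$. Let $\delta_j$ be the least error in guessing $Z_j$ from $Z_{-j}$. Guessing $S$ first and using (3), we obtain

$$\sum_j\delta_j=o(n). \tag{8}$$

Some feature has values $a\ne a'$, and settings $v^0,v^1$ of the other features, such that

$$f(a,v^0)=f(a',v^0),\qquad f(a,v^1)\ne f(a',v^1).$$

Let $U$ be the encoded word of that feature and $V$ that of all the others. They are independent. Put $\eta=\sqrt{(\Delta+1)/n}$.

Fix $V=v$. For $K\subset[n]$, form $U^K$ from $U$ by replacing $U_j$ with $f(U_j,v_j)$ for each $j\in K$. Let $D_K\in[0,\Delta]$ be the relative entropy of the law of $U^K$ from the law it would have if $U$ were uniform. Greedy selection gives $K=K(v)$ with $|K|\le\eta n$ and

$$D_K-D_{K\cup\{j\}}\le\eta\qquad(j\notin K).$$

By the chain rule, this difference is the relative entropy from the law of $U^K$ to the law obtained by resampling $U_j$ uniformly within its class under $f(\cdot,v_j)$.

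Put $\beta_j=0$ for $j\in K$. For $j\notin K$ let $W=U^K_{-j}$ and

$$\beta_j=\sum_w\min\{\Pr(U_j=a,W=w),\ \Pr(U_j=a',W=w)\}.$$

This number depends on $v$ only through $(K,v_K)$.

If $j\notin K$ and $v_j=v^0$, resampling equalizes the two masses, so Pinsker's inequality gives $\beta_j\ge\Pr(U_j=a)-\sqrt{2\eta}$. If $v_j=v^1$, every guess of $Z_j$ from $Z_{-j}$ errs with conditional probability at least $\beta_j$, because $Z_{-j}$ is a function of $W$. By (4) and (8),

$$\sum_j\mathbb E\big[\beta_j1_{V_j=v^0}\big]\ge\frac nq-o(n),\qquad \sum_j\mathbb E\big[\beta_j1_{V_j=v^1}\big]=o(n).$$

However, $H(K,V_K)=o(n)$. Conditionally on $(K,V_K)$, the word $V$ therefore still has expected relative entropy $o(n)$ from uniform. By (4) the two sums differ by $o(n)$, a contradiction. □

### C. A 1/2 bound

Let $f:[d]\times[d]\to L$, where $L$ is an abelian group of order $p$. Let $\lambda\sqrt d$ be the largest operator norm of the matrices $(\chi(f(a,a')))_{a,a'}$ over nontrivial characters $\chi$ of $L$. Always $\lambda\ge1$.

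**Theorem 3:** *Suppose $\gamma=55\sqrt{\ln(p\lambda)/\ln d}<1$. Then every code of distance $t\ge2$ satisfies*

$$2k\le(1+\gamma)(n-t+2).$$

*In particular, $C_f(\varepsilon)\le(1+\gamma)/2$ for every $\varepsilon>0$.*

**Proof.** Deleting $t-2$ calls reduces the claim to $t=2$. Suppose $2k>(1+\gamma)n$. By taking copies and freezing surplus patterns, we may assume that $n$ is arbitrarily large and $k\le n$. The definition of $\gamma$ gives

$$d^{\gamma^2}\ge2^{3025},\qquad \lambda\le d^{\gamma/32},\qquad b:=p\lambda d^{-\gamma/4}\le d^{-\gamma/5}<\gamma/1000. \tag{9}$$

*Step 1: choosing fibres.* Start with $A=[d]^k$. For $K\subset[n]$, a *$K$-fibre* is a level set of $\varphi_1(x)_K$ in $A$. Let $M_A(K)$ be the largest size of a $K$-fibre, and call a fibre *heavy* if its size exceeds $M_A(K)/2$.

Whenever the heavy fibres of some $K$ cover fewer than $4^{-n}d^k$ points, delete them. This at least halves $M_A(K)$, so there are at most $2^n(1+k\log_2d)$ deletions. At the end $|A|\ge d^k/2$, and for every $K$ the heavy fibres cover at least $4^{-n}d^k$ points. Construct $B$ from $\varphi_2$ in the same way.

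Put $Q=d^{1+\gamma/2}$, and choose $K$ to maximize $Q^{|K|}M_A(K)M_B(K)$. Comparison with the empty set gives $M_A(K)M_B(K)\ge d^{\gamma n/2}/4$. By symmetry, assume that a largest $K$-fibre $A_0$ of $A$ has size at least $d^{\gamma n/4}/2$.

*Step 2: the labels are predictable.* Let $B_0$ be a heavy $K$-fibre of $B$. Draw $(x,y)$ uniformly from $A_0\times B_0$, with encoded words $U,V$, output word $Z$ and labels $S$. Then $Z_K$ is constant. For $I\subset J=[n]\setminus K$, maximality gives

$$\max_u\Pr(U_I=u)\,\max_v\Pr(V_I=v)\le2Q^{-|I|}.$$

Let $g$ be the density of $Z_J$ relative to the uniform law on $L^J$. For a character $\xi$ of $L^J$ with support $I$, write $|\xi|=|I|$. Then $\mathbb E\,\xi(Z_J)$ is a bilinear form in the laws of $U_I$ and $V_I$, of norm at most $(\lambda\sqrt d)^{|I|}$. Hence $|\hat g(\xi)|\le\sqrt2\,(b/p)^{|\xi|}$. Summing over $\xi$ gives

$$\|g\|_\infty\le\sqrt2\,e^{bn},\qquad \sum_\xi e^{|\xi|}|\hat g(\xi)|^2\le2e^{eb^2n/p}.$$

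Put $\mathcal E(g)=\sum_j\mathbb E\operatorname{Var}_jg=\sum_\xi|\xi|\,|\hat g(\xi)|^2$. Since $\|g\|_2\ge1$, Jensen's inequality gives

$$\mathcal E(g)\le(\ln2+eb^2n/p)\,\|g\|_2^2.$$

Write $\operatorname{Ent}F=\mathbb EF\ln F-\mathbb EF\ln\mathbb EF$. A real function $h$ on $L$ with $\mathbb Eh^2=1$ has $|h|\le\sqrt p$, so $\operatorname{Ent}h^2\le\operatorname{Var}h^2\le4p\operatorname{Var}h$. Subadditivity of $\operatorname{Ent}$ over coordinates then gives $\operatorname{Ent}h^2\le4p\,\mathcal E(h)$ on $L^J$.

Split the support of $g$ into connected components $C$ of the Hamming graph. Put $g_C=g1_C$ and $\omega_C=\|g_C\|_2^2/\|g\|_2^2$. Each coordinate line meets at most one component, so $\sum_C\mathcal E(g_C)=\mathcal E(g)$. Also

$$\sum_C\operatorname{Ent}g_C^2=\operatorname{Ent}g^2+\|g\|_2^2\,H(\omega).$$

It follows that $H(\omega)\le4p+bn$. For large $n$, some component therefore has probability

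$$\mathbb Eg_C\ge\omega_C/\|g\|_\infty\ge e^{-3bn}.$$

Distance 2 makes $S$ constant on each component. Let $B^*$ be the union of the heavy $K$-fibres of $B$. We have found a function $s(y)$ with $\Pr(S=s(y))\ge e^{-3bn}$ on $A_0\times B^*$.

*Step 3: the labels are not predictable.* Let $A_1$ consist of those $x\in A_0$ for which

$$\Pr_{y\in B^*}(S=s(y))\ge e^{-3bn}/2. \tag{10}$$

Then $|A_1|\ge e^{-3bn}|A_0|/2$. Choose $F\subset[k]$, and a subset $A_2\subset A_1$ whose coordinates outside $F$ are constant, to maximize $|A_2|d^{-\gamma|F|/8}$. For large $n$,

$$d^{|F|}\ge|A_2|\ge|A_1|d^{-\gamma n/8}\ge d^{\gamma n/9}.$$

By maximality, if $x$ is uniform in $A_2$ and $I\subset F$, each value of $x_I$ has probability at most $d^{-\gamma|I|/8}$.

Let $\xi$ be a character of $L^F$. Cauchy–Schwarz, the bound $|B^*|\ge4^{-n}d^k$ and the definition of $\lambda$ give

$$\mathbb E_{y\in B^*}\big|\mathbb E_{x\in A_2}\xi(S_F)\big|\le2^n\Big(\mathbb E_{y\in[d]^k}\big|\mathbb E_{x\in A_2}\xi(S_F)\big|^2\Big)^{1/2}\le2^n(\lambda d^{-\gamma/16})^{|\xi|}.$$

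By (9), this is at most $e^{-n}$ when $|\xi|\ge|F|/4\ge\gamma n/36$. By Hoeffding's inequality, a uniformly random character has $|\xi|<|F|/4$ with probability at most $e^{-|F|/8}$. Fourier inversion now gives

$$\Pr_{A_2\times B^*}\big(S_F=s(y)_F\big)\le2e^{-\gamma n/72}.$$

Since $3b<\gamma/72$, this contradicts (10) for large $n$. □

## V. EXAMPLES AND FUTURE WORK

*Neurons.* A neuron $h(\sum_lw_lx_l)$ on finite alphabets is additive if $h$ is injective. A threshold neuron that depends on at least two features is not a parity. By Theorem 2 its capacity jumps, even for average error.

*Rademacher complexity.* Regard AND and XOR as classes $\{x_2\mapsto(-1)^{f(x_1,x_2)}\}$ on the sample $\{0,1\}$. Both have Rademacher complexity 1/2. As $\varepsilon\downarrow0$, the capacity of XOR tends to 1 and that of AND does not. So in this model Rademacher complexity and the noise level do not determine the rate, and Shannon's condition is not sufficient.

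*Groups.* Multiplication in a group is cancellative. If it is additive, there is an injective $\tau$ with $\tau(xy)+\tau(1)=\tau(x)+\tau(y)$, which forces $xy=yx$. By Theorem 1, a noisy group multiplier can be protected at vanishing cost exactly when the group is abelian.

*Random classifiers.* A $d\times d$ matrix of independent uniform signs has norm $O(\sqrt d)$ with probability $1-o(1)$ [22]. By Theorem 3, almost every binary classifier on $[d]\times[d]$ has capacity at most $1/2+O(1/\sqrt{\ln d})$. For these classifiers, calling twice is an asymptotically optimal way to detect one error.

*Sharpness of 1/2.* Let $f$ be the inner product on $\mathbb F_p^m$, where $p$ is a square prime power. Then for every $\varepsilon>0$,

$$\frac12-\varepsilon-\frac2{\sqrt p-1}\ \le\ C_f(\varepsilon)\ \le\ \frac12+\frac{28}{\sqrt m}.$$

The upper bound is Theorem 3 with $\lambda=1$, and it is trivial when $\gamma\ge1$.

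The lower bound uses the interpolation method of [23]. There are curves over $\mathbb F_p$ with $n+1\to\infty$ rational points and genus $g=(1+o(1))n/(\sqrt p-1)$ [24]. Reserve one point. By Riemann–Roch, functions with a pole of order at most $k+2g-1$ there, and no other pole, interpolate arbitrary values at $k$ of the other points. Encode each of the $m$ coordinates of each feature by the $n$ values of such a function. The output word then comes from a function with pole order at most $2k+4g-2$, and it contains the labels. So the distance is at least $n-2k-4g+2$, which gives the stated rate.

Three matters remain open. The constant in Theorem 1 comes from compactness, and we have not determined its best value even for AND. For cancellative non-additive classifiers, the jump is proved only for deterministic encoders and worst-case batches. Finally, we treat random errors around a fixed map $f$, and the systematic training error also discussed in [1] needs a different model.

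## VI. CONCLUSIONS

For separately encoded features and otherwise unrestricted codes, we have shown the following.

(1) The cost of reliable classification vanishes with the noise if and only if the classifier is additive over an abelian group. Otherwise, detecting a single error already needs linear redundancy.

(2) With two labels only parities qualify, under both worst-case and average error.

(3) Classifiers with $\ln(p\lambda)=o(\ln d)$ lose asymptotically at least half their rate to any positive noise, and the constant 1/2 is best possible.

## REFERENCES

[1] M. Zhou, "AI uncertainty based on Rademacher complexity and Shannon entropy," arXiv, Feb. 2021.

[2] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, 1948.

[3] P. Elias, "Computation in the presence of noise," *IBM J. Res. Dev.*, 1958.

[4] W. W. Peterson and M. O. Rabin, "On codes for checking logical operations," *IBM J. Res. Dev.*, 1959.

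[5] S. Winograd, "Coding for logical operations," *IBM J. Res. Dev.*, 1962.

[6] R. Ahlswede, "Improvements of Winograd's result on computation in the presence of noise," *IEEE Trans. Inf. Theory*, 1984.

[7] D. K. Pradhan and S. M. Reddy, "Error-control techniques for logic processors," *IEEE Trans. Comput.*, 1972.

[8] D. A. Spielman, "Highly fault-tolerant parallel computation," *FOCS*, 1996.

[9] F. Simon, "On the capacity of noisy computations," arXiv:1603.06798.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[11] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[12] D. Krithivasan and S. S. Pradhan, "Distributed source coding using abelian group codes," *IEEE Trans. Inf. Theory*, 2011.

[13] T. S. Han and K. Kobayashi, "A dichotomy of functions F(X,Y) of correlated sources (X,Y)," *IEEE Trans. Inf. Theory*, 1987.

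[14] N. Karamchandani, U. Niesen and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059.

[15] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication," arXiv:1801.07487.

[16] Q. Yu et al., "Lagrange coded computing," arXiv:1806.00939.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[18] F. Brandão and A. Harrow, "Quantum de Finetti theorems under local measurements with applications," *Commun. Math. Phys.*, 2017.

[19] D. Minzer, "The lens of abelian embeddings," arXiv:2602.22183.

[20] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[21] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018, Theorem 4.4.5.

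[23] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, 1988.

[24] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vlăduţ bound," *Invent. Math.*, 1995.
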